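\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Optimal Cost of Cyclic DNA Synthesis\\ for Noiseless Unordered Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cyclic DNA synthesis one pays for every cycle of the machine and for every synthesized symbol. Zrihan, Yaakobi and Yakhini studied this cost while setting aside the barcodes that an unordered pool needs. We prove lower bounds that hold for every method of indexing and give codes that meet them, assuming error-free synthesis and reading. First, with a fixed supersequence of $C=o(N)$ cycles over $q$ symbols, $N$ bits are stored at an optimal density of $(1+o(1))\log_2\sum_{i=1}^q N^{-i/C}$ bits per symbol, provided that this logarithm is at least a positive constant. Next, we fix $q$ and the two prices, optimize $C$, and measure the cost in excess of $n=N/\log_2 q$ symbols. For oligos of equal length the least excess has order $\sqrt{n\log n}$. For arbitrary lengths it is an explicit multiple of $\sqrt n$, up to $O(\log n)$, and is attained by a polynomial-time encoder. Finally, letting the supersequence depend on the data saves only $O(\log n)$ for $q=2$, but $n^{1/4+o(1)}$ for every $q\ge3$.
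\end{abstract}

\section{Introduction}
A DNA storage system writes a file as a pool of oligonucleotides (oligos), which are kept and read in no particular order. Photolithographic machines \cite{Ant} grow all of the oligos together. In each cycle one symbol is offered, and any subset of the oligos may take it. The offered symbols form a \emph{supersequence}, of which every oligo is a subsequence. Over the alphabet $\Sigma_q\triangleq\{1,\dots,q\}$ the usual choice is $A_q[C]$, the first $C$ symbols of the alternating sequence $A_q=12\cdots q12\cdots q\cdots$.

The capacity of a single oligo, in bits per cycle, was found by Lenz et al.\ \cite{L20,L21}. It is denoted by $\capa(q)$, or by $\capa(q,\rho)$ if the oligo has length $L=\rho C$. Machines that offer several symbols per cycle are treated in \cite{MGY}. Zrihan, Yaakobi and Yakhini \cite{ZYY} assigned a price $\alpha$ to a cycle and a price $\beta$ to a synthesized symbol, and modeled the cost of storing $N$ bits as
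\begin{equation}\label{eq:star}
\cost^*(N,C,q,\rho)=\alpha C+\beta N\frac{\rho}{\capa(q,\rho)}.
\end{equation}
They asked for the best $\rho$ and $q$. They located a minimizing $\rho$ in an interval whose left end is $\frac2{q+1}$, and showed that the infimum of \eqref{eq:star} over both parameters is $\alpha C$. They also remarked that the barcodes which index the oligos affect the cost, and left this effect open.

In this paper we determine the cost with indexing included. No form of barcode is assumed, so the lower bounds apply to every encoder. For given $C$ we obtain a closed formula, uniformly in $q$. It changes both conclusions drawn from \eqref{eq:star}: for $C$ of order $\log N$ the best $\rho$ is unique and exceeds $\frac2{q+1}$, and large alphabets do not remove the term in $\beta$. When $C$ is optimized as well, for fixed $q,\alpha,\beta$, we show that two conventions of \cite{ZYY} are suboptimal, and by how much. One is that all oligos have the same length. The other, for $q\ge3$, is that all files use the same supersequence.

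Several earlier works are close to ours. Without a limit on cycles, the loss of order costs about $\log_2M$ bits in each of $M$ oligos of equal length, and barcodes are optimal to first order \cite{HSRT,SH}. An economic model that takes the address size as a parameter appears in \cite{ESH}. Gerhold \cite{Ger} showed that there are $q^Be^{2\sqrt B+O(\log B)}$ sets of words of total length $B$, which corresponds to free cycles in our Theorem~\ref{th:sqrt}. Wang and Chin \cite{WC} studied how many sets of a given number of oligos have a short common supersequence, with no charge for symbols. Makarychev et al.\ \cite{MRRY} bounded the number of cycles for random oligos of equal length. We borrow from them a comparison of random walks and the use of the reversed alternating sequence.

Section~\ref{sec:pre} gives the definitions and states the problems. Section~\ref{sec:given} treats a given number of cycles and Section~\ref{sec:opt} optimizes this number. Section~\ref{sec:adapt} allows the supersequence to depend on the data, and Section~\ref{sec:disc} discusses limitations.

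\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{Subsequences and Pools}
Let $\Sub(S)$ be the set of nonempty subsequences of $S$, and let $M_q(C,L)$ count the words of length $L$ in $\Sub(A_q[C])$. Given $S\in\Sigma_q^C$, extend it by $A_q$. For a word $w$, let $\tau_i$ be the position of $w_i$ in the leftmost embedding of $w$, with $\tau_0=0$. Thus $w\in\Sub(S)$ if and only if $\tau_{|w|}\le C$. Order the $q$ symbols by their first appearance after position $\tau_{i-1}$, and let the \emph{rank} $U_i\in\{1,\dots,q\}$ be the place of $w_i$ in this order. The next observation is standard \cite{HR,MRRY}.

\begin{observation}\label{ob:rank}
The map from a word to its ranks is a bijection that preserves length. Moreover $\tau_i-\tau_{i-1}\ge U_i$, with equality on $A_q$. Hence $M_q(C,L)$ counts the rank vectors of length $L$ with sum at most $C$, and no $S\in\Sigma_q^C$ has more subsequences of length $L$.
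\end{observation}

For $0<y\le1$ define
\[
\varphi_q(y)\triangleq\sum_{i=1}^q y^i,\qquad
\mu_q(y)\triangleq\frac{1}{\varphi_q(y)}\sum_{i=1}^q iy^i,
\]
and let $\mu\triangleq\mu_q(1)=\frac{q+1}2$. Summing $y^{U_1+\dots+U_L}$ over all rank vectors gives
\begin{equation}\label{eq:chern}
M_q(C,L)\le y^{-C}\varphi_q(y)^L.
\end{equation}
For an infinite uniformly random word the ranks are independent and uniform, and we write $\nu\triangleq\max\{L:\tau_L\le C\}$. By Hoeffding's inequality, for $a\ge0$,
\begin{equation}\label{eq:hoef}
\Pr[U_1+\dots+U_L\le\mu(L-a)]\le e^{-a^2/(2L)}.
\end{equation}

A \emph{pool} is a finite set $P$ of nonempty words, and $\|P\|$ is the sum of their lengths. For a parameter $z>0$, the \emph{weight} of a set of words $W$ is $Z(W)\triangleq\sum_{w\in W}z^{|w|}$, and the weight of a collection of pools is the sum of $z^{\|P\|}$ over it. Note that
\begin{equation}\label{eq:basic}
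\sum_{P\subseteq W}z^{\|P\|}=\prod_{w\in W}(1+z^{|w|})\le e^{Z(W)}.
\end{equation}

\subsection{The Synthesis Cost}
A \emph{code} for $N$ bits assigns to each of $2^N$ messages a supersequence $S$ and a pool $P\subseteq\Sub(S)$. The reader sees only $P$, so the pools must be distinct. For $\alpha,\beta>0$, the \emph{cost} of the code is the maximum of $\alpha|S|+\beta\|P\|$ over the messages. A code is \emph{oblivious} if all messages use the same $S$, and \emph{equal-length} if all of its oligos have the same length $L$. The schemes of \cite{ZYY}, with barcodes added, have both properties. Let $\cost(N,C,q)$ be the least cost of an oblivious code with $S\in\Sigma_q^C$.

\textbf{Problem 1.} Find $\cost(N,C,q)$, and the best values of $\rho=L/C$ and of $q$.

This is Problem~2 of \cite{ZYY} with indexing included.

\textbf{Problem 2.} For fixed $q,\alpha,\beta$, find the least cost of equal-length codes, of oblivious codes, and of all codes, when the number of cycles can be chosen freely.

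\section{The Cost for a Given Number of Cycles}\label{sec:given}
We begin with a bound that holds for all values of the parameters.

\begin{lemma}\label{lem:lb}
If an oblivious code uses $C$ cycles and at most $B$ symbols per pool, then for every $y\in(0,1]$ with $\varphi_q(y)\ge1$,
\[
N\ln2\le B\ln\varphi_q(y)+Cy^{-C}.
\]
\end{lemma}
\begin{proof}
Take $z=1/\varphi_q(y)\le1$. The pools of the code have weight at least $2^Nz^B$. By Observation~\ref{ob:rank} and \eqref{eq:chern}, $Z(\Sub(S))\le Cy^{-C}$. Now apply \eqref{eq:basic}.
\end{proof}

\begin{theorem}\label{th:given}
Fix $r_0>0$ and let $N\to\infty$. Let $C=o(N)$ and $q\ge2$ depend on $N$, put $x=N^{-1/C}$, and assume that $r\triangleq\log_2\varphi_q(x)\ge r_0$. Then
\[
\cost(N,C,q)=\alpha C+(1+o(1))\frac{\beta N}{\log_2\sum_{i=1}^qN^{-i/C}}.
\]
This is attained by equal-length codes on $A_q[C]$ with $\rho=(1+o(1))/\mu_q(x)$.
\end{theorem}
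\begin{proof}
Write $x=e^{-t}$ with $t=(\ln N)/C$. Since $\varphi_q(x)>1$ we have $t<\ln2$. For $0<t'\le\ln2$,
\begin{equation}\label{eq:mean}
\mu_q(e^{-t'})\le(1-e^{-t'})^{-1}\le2/t'.
\end{equation}
Fix $0<\epsilon<\min\{\frac14,\frac{r_0}{24}\}$.

We first prove the lower bound. If $C\le N^\epsilon$, use Lemma~\ref{lem:lb} with $y=x^{1-2\epsilon}$, for which $Cy^{-C}\le N^{1-\epsilon}$. The derivative of $\ln\varphi_q(y)$ with respect to $\ln y$ is $\mu_q(y)$, so \eqref{eq:mean} gives $\ln\varphi_q(y)\le\ln\varphi_q(x)+8\epsilon$. Hence
\begin{equation}\label{eq:B}
B\ge(1-o(1))N/(r+12\epsilon).
\end{equation}
If $C>N^\epsilon$, note that $S$ contains at most $q'=\min\{q,C\}$ different symbols. Lemma~\ref{lem:lb} with $y=1$ gives $N\ln2\le B\ln q'+C$. Also $\varphi_q(x)\ge e^{-\epsilon}\min\{q,\lfloor\epsilon/t\rfloor\}$ and $\ln\lfloor\epsilon/t\rfloor=(1-o(1))\ln C$. Thus $\log_2q'\le(1+o(1))(r+2\epsilon)$, and \eqref{eq:B} holds again.

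For the construction, let $U$ satisfy $\Pr[U=i]=x^i/\varphi_q(x)$. Given $U>a$, the variable $U-a$ is distributed as $U$ conditioned on $U\le q-a$. Therefore $\Pr[U>a+b]\le\Pr[U>a]\Pr[U>b]$. Summing over integers $a,b\ge0$ gives $\E\,U(U+1)/2\le\mu_q(x)^2$, so $\mathrm{Var}\,U\le\mu_q(x)^2$.

Let $L=\lfloor(1-\epsilon)C/\mu_q(x)\rfloor$. By \eqref{eq:mean}, $L\ge\frac14\ln N$ for large $N$. A sum of $L$ independent copies of $U$ has mean $(1-\epsilon-o(1))C$ and variance at most $C^2/L$. It thus lies in $[(1-2\epsilon)C,C]$ with probability at least $\frac12$. Each vector with such a sum has probability at most $N^{-1+2\epsilon}2^{-rL}$, so $M_q(C,L)\ge\frac12N^{1-2\epsilon}2^{rL}$. It follows that
\[
k\triangleq\lfloor\log_2(M_q(C,L)/N)\rfloor\ge(r-12\epsilon)L-2.
\]
Form $\lceil N/k\rceil\le N$ disjoint groups of $2^k$ subsequences of length $L$, and encode a message by one oligo from each group. The group acts as the barcode. Since $k\le C=o(N)$, this takes $(1+o(1))NL/k$ symbols. Letting $\epsilon\to0$ slowly completes the proof.
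\end{proof}

Since $\varphi_q(2^{-\capa(q)})=1$ \cite{L20}, the condition $r>0$ is the same as $C\cdot\capa(q)>\log_2N$.

\begin{corollary}\label{cor:rho}
\begin{enumerate}
\item Fix $q$ and $a>1/\capa(q)$, and let $C=(a+o(1))\log_2N$. Oblivious equal-length codes with $L/C\to\rho\in(0,1]$ can attain the cost in Theorem~\ref{th:given} if and only if $\rho=1/\mu_q(2^{-1/a})$.
\item Fix $\delta>0$. If $(1+\delta)\log_2N\le C=o(N)$, then
\[
\min_q\cost(N,C,q)=\alpha C+\frac{(1+o(1))\beta N}{-\log_2(N^{1/C}-1)}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In 1) it remains to prove necessity. Let the largest pool have $M$ oligos. Then $2^N\le(eM_q(C,L)/M)^M$, and in particular $M\ge N/(C+2)$. With $x=2^{-1/a}$, \eqref{eq:chern} gives, for every fixed $y\in(0,1]$,
\[
\frac N{ML}\le\log_2\varphi_q(y)+\frac1\rho\log_2\frac xy+o(1).
\]
At $y=x<1$ the main term equals $\log_2\varphi_q(x)$, and its derivative with respect to $\log_2y$ is $\mu_q(x)-1/\rho$. If this is nonzero, a nearby $y$ gives a strictly smaller bound.

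For 2), the cost is nonincreasing in $q$ and constant for $q\ge C$. Apply Theorem~\ref{th:given} with $q\ge C$ so large that $N^{-q/C}\to0$.
\end{proof}

For example, let $q=4$ and $C=2\log_2N$. The optimum is about $0.857$ bits per nucleotide, at $\rho\approx0.481$. The value $\rho=0.4$, which minimizes \eqref{eq:star}, yields at most $0.75$.

\section{Optimizing the Number of Cycles}\label{sec:opt}
We turn to Problem 2. From now on $q\ge2$, $\alpha$ and $\beta$ are fixed, implied constants may depend on them, and $N\to\infty$. Define
\[
n\triangleq\frac N{\log_2q},\qquad
\theta\triangleq\frac{\alpha(q+1)\ln q}{2\beta},\qquad
\ell\triangleq\frac C\mu.
\]
A code has \emph{overhead} $\omega$ if its cost is $\beta n+\beta\omega/\ln q$. Equivalently, $\omega$ is the least number such that every message, with $C$ cycles and $B$ symbols, satisfies
\begin{equation}\label{eq:ov}
B\ln q+\theta\ell\le N\ln2+\omega.
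\end{equation}

\subsection{Oligos of Equal Length}
\begin{theorem}\label{th:eq}
The least overhead of an equal-length code is $(1+o(1))\sqrt{2\theta n\ln n}$, whether or not the code is required to be oblivious.
\end{theorem}
\begin{proof}
Take $M=\lceil\sqrt{2\theta n/\ln n}\rceil$ oligos of length $L=\lceil n/M\rceil+\lceil\log_qM\rceil+1$, and $C=\lfloor\mu L\rfloor$. As in \cite{L20}, the symmetry $U_i\mapsto q+1-U_i$ gives $M_q(C,L)\ge q^{L-1}$. This leaves room for a barcode and $\lceil n/M\rceil$ data symbols in each oligo. The overhead is at most $M\ln M+O(M)+\theta L$, as required.

Conversely, take a code with $\omega\le O(\sqrt{n\log n})$. At least $2^N/O(n^2)$ messages share the number of oligos $M$ and the number of cycles $C$. With $p=M_q(C,L)/q^L$, the number of their pools is at most $\frac{q^{ML}}{M!}\min\{1,q^Cp^M\}$. Hence $ML\ge n-O(\log n)$, and by \eqref{eq:ov},
\begin{align*}
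\omega\ge{}&\theta\ell+\ln M!-O(\log n)\\
&+\max\{0,M\ln(1/p)-C\ln q\}.
\end{align*}
In particular $C=O(\sqrt{n\log n})$. Fix $\epsilon\in(0,1)$. If $\ell\le(1-\epsilon)L$, then $p\le e^{-\epsilon^2L/2}$ by \eqref{eq:hoef}, which gives the contradiction $\omega=\Omega(n)$. So $\ell>(1-\epsilon)L$, and $M\ge n^{1/2-o(1)}$. We obtain $\omega\ge(1-\epsilon)\theta L+(\frac12-o(1))M\ln n$. Apply the inequality of arithmetic and geometric means, and let $\epsilon\to0$.
\end{proof}

\subsection{Oligos of Arbitrary Lengths}
The length of an oligo can replace its barcode. For instance, one oligo of each length up to about $\sqrt{2n}$ already gives overhead $O(\sqrt n)$. The optimal code also stores information in the choice of lengths. To analyze it we put
\[
z=e^s/q,\qquad I(s,\ell)\triangleq\int_0^\ell e^{sy}\,dy.
\]
We will always have $|s|C=O(1)$. The words of any length $L=O(C)$ then have total weight $e^{sL}=\Theta(1)$.

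\begin{lemma}\label{lem:Z}
If $|s|C=O(1)$ and $W=\Sub(A_q[C])$, then $Z(W)=I(s,\ell)+O(1)$ and
\[
\sum_{w\in W}|w|z^{|w|}=\int_0^\ell ye^{sy}\,dy+O(C^{3/2}).
\]
\end{lemma}
\begin{proof}
The two quantities are $\E\sum_{L=1}^\nu e^{sL}$ and $\E\sum_{L=1}^\nu Le^{sL}$. The stopping time $\nu+1$ satisfies $C<U_1+\dots+U_{\nu+1}\le C+q$. Wald's two identities therefore give $\E\nu=\ell+O(1)$ and $\E(\nu-\ell)^2=O(C)$. Since $\nu\le C$, Taylor's formula gives
\[
\sum_{L=1}^\nu e^{sL}=I(s,\ell)+e^{s\ell}(\nu-\ell)+O\Big(1+\frac{(\nu-\ell)^2}C\Big).
\]
Likewise, $\sum_{L=1}^\nu Le^{sL}$ is within $O(C+C|\nu-\ell|)$ of $\int_0^\ell ye^{sy}dy$. Take expectations.
\end{proof}

The next lemma is a converse to \eqref{eq:basic}.

\begin{lemma}\label{lem:count}
Let $C=\Theta(\sqrt n)$ and $|s|C=O(1)$. Let $W$ be a set of nonempty words of length at most $C$ that contains all those of length at most $C/(2q)$. If the integer $B$ is within $O(C^{3/2})$ of $\sum_{w\in W}|w|z^{|w|}$, then at least $z^{-B}e^{Z(W)-O(\log n)}$ pools $P\subseteq W$ have $\|P\|=B$.
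\end{lemma}
\begin{proof}
Remove the words shorter than $(5q+5)\log_2C$. The remaining weight is $Z'=Z(W)-O(\log n)=\Theta(C)$. Draw remaining words independently, with probabilities $z^{|w|}/Z'$, and let $T_m$ be the total length of the first $m$ draws. We have $T_1\le C$, $\E T_1=\Theta(C)$ and $Z'\,\E T_1=B+O(C^{3/2})$.

Let $m_\pm=\lfloor Z'\pm K\sqrt C\rfloor$ for a large constant $K$. By Chebyshev's inequality, $T_{m_-}<B-2C$ and $T_{m_+}\ge B$ with probability at least $\frac12$. In that event some $m\in[m_-,m_+]$ has $B-T_m\in(C,2C]$. So there are fixed $m\in[m_-,m_+]$ and $d\in(C,2C]$ with $\Pr[T_m=B-d]=\Omega(C^{-2})$.

Split $d$ into $5q$ nearly equal integers. Each is $\Theta(C)$ and at most $C/(2q)$, so it is the length of a draw with probability $\Theta(1/C)$. For $m'=m+5q$ we get $\Pr[T_{m'}=B]=\Omega(C^{-5q-2})$. Every word has probability $O(C^{-5q-5})$, so a repeated word occurs with probability $O(C^{-5q-3})$. Hence, with probability $n^{-O(1)}$, the $m'$ draws are distinct and have total length $B$.

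Each pool of this kind is drawn with probability $m'!\,z^B/(Z')^{m'}$. Since $m'=Z'+O(\sqrt{Z'})$, Stirling's formula gives $(Z')^{m'}/m'!=e^{Z'-O(\log n)}$, and the lemma follows.
\end{proof}

Define
\[
h\triangleq\theta\ln\theta-\theta+1,\qquad
\kappa\triangleq2\,\mathrm{sgn}(\theta-1)\sqrt h.
\]
We state the lower bound in a form that will be used again in Section~\ref{sec:adapt}.

\begin{claim}\label{cl:conv}
Let $R=R(n)\ge0$. Suppose that whenever $C=O(\sqrt n)$ and $|s|C=O(1)$, the pools that a code synthesizes in $C$ cycles have weight at most $e^{I(s,\ell)+O(R)}$. Then its overhead is at least $\kappa\sqrt n-O(R+\log n)$.
\end{claim}
\begin{proof}
We may assume $\omega\le|\kappa|\sqrt n$. Then some pair $(B,C)$ is shared by $Q\ge2^N/O(n^2)$ messages. Apply \eqref{eq:basic} to all words of length at most $B$, with $s=-1/\sqrt B$, to get $Q\le q^Be^{2\sqrt B}$. Together with \eqref{eq:ov}, this forces $B=n+O(\sqrt n)$ and $C=O(\sqrt n)$. For $|s|C=O(1)$, the assumption now gives $\ln Q\le B\ln q-sB+I(s,\ell)+O(R)$. By \eqref{eq:ov},
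\[
\omega\ge sB+\theta\ell-I(s,\ell)-O(R+\log n).
\]
Denote $G=sB+\theta\ell-I(s,\ell)$. If $\theta=1$, take $s=0$ and get $G=0$. If $\theta>1$, take $s=(\ln\theta)/\ell$ and get $G=sB+h/s\ge2\sqrt{hB}$. If $\theta<1$, take $s=-\sqrt{h/n}$. Then $\theta\ell-I(s,\ell)$ is convex in $\ell$ and has its minimum $h/s$ at $\ell=(\ln\theta)/s$, so $G\ge s(B+n)$. In all cases $G\ge\kappa\sqrt n-O(1)$.
\end{proof}

\begin{theorem}\label{th:sqrt}
For fixed $q,\alpha,\beta$, the least overhead of an oblivious code is $\kappa\sqrt n+O(\log n)$. That is,
\[
\min_C\cost(N,C,q)=\beta n+\frac{\beta\kappa}{\ln q}\sqrt n+O(\log n).
\]
It is attained on $A_q[C]$, with encoding and decoding in time polynomial in $N$.
\end{theorem}
\begin{proof}
By Observation~\ref{ob:rank}, \eqref{eq:basic} and Lemma~\ref{lem:Z}, Claim~\ref{cl:conv} applies with $R=1$. This is the lower bound. For the construction take
\begin{equation}\label{eq:par}
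s=\frac\kappa{2\sqrt n},\quad
\ell_0=\begin{cases}(\ln\theta)/s,&\theta\ne1,\\ \sqrt{2n},&\theta=1,\end{cases}\quad
C=\lceil\mu\ell_0\rceil.
\end{equation}
Integration gives $\int_0^{\ell_0}ye^{sy}dy=n$ and $I(s,\ell_0)=\theta\ell_0-sn$. Let $B=n+O(\sqrt n)$, so that $sB=sn+O(1)$. By Lemmas~\ref{lem:Z} and~\ref{lem:count}, the logarithm of the number of pools in $\Sub(A_q[C])$ with $B$ symbols is at least
\begin{multline}\label{eq:ach}
-B\ln z+I(s,\ell)-O(\log n)\\
=B\ln q+\theta\ell-\kappa\sqrt n-O(\log n).
\end{multline}
The least $B$ for which this reaches $N\ln2$ is indeed $n+O(\sqrt n)$, and by \eqref{eq:ov} it gives the stated overhead.

We encode enumeratively \cite{Cov}. Let $F(L,b)$ count the pools in $\Sub(A_q[C])$ with $b$ symbols and no oligo longer than $L$. Then
\[
F(L,b)=\sum_{0\le m\le b/L}\binom{M_q(C,L)}mF(L-1,b-mL).
\]
The table has polynomially many entries of $O(N)$ bits. It converts a message into a number $m$ and the index of an $m$-subset, for each length. Binary search in the combinatorial number system converts this index into $m$ indices of words. The recursion $M_q(c,L)=\sum_{i=1}^qM_q(c-i,L-1)$ converts each of these into a rank vector. All the steps can be inverted in polynomial time.
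\end{proof}

The coefficient $\kappa$ is negative exactly when $\theta<1$. In that case the whole synthesis, cycles included, costs less than $n$ symbols.

\section{Supersequences That Depend on the Data}\label{sec:adapt}
By Observation~\ref{ob:rank}, no single supersequence is better than $A_q[C]$. A general code, however, may choose among $q^C$ supersequences. Since $C=\Theta(\sqrt n)$, a union bound does not even show that $\kappa$ remains the right coefficient. We prove that it does, and find the exponent of the next term.

\subsection{Lower Bound}
Call $j\in\{0,\dots,C-q\}$ a \emph{defect} of $S\in\Sigma_q^C$ if some symbol is missing from $S_{j+1},\dots,S_{j+q}$. If $j$ is not a defect, then $S_{j+q}$ is determined by the preceding $q-1$ symbols. So the set $\mathcal S_D$ of sequences with $D$ defects satisfies
\begin{equation}\label{eq:SD}
|\mathcal S_D|\le q^q(qC)^D.
\end{equation}

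\begin{lemma}\label{lem:def}
There is $c=c(q)\in(0,1]$ such that for every $S\in\mathcal S_D$ and an infinite uniformly random word,
\[
\Pr[U_1+\dots+U_\nu>C-cD]\le2e^{-cD}.
\]
\end{lemma}
\begin{proof}
Say that the word \emph{visits} the positions $\tau_0,\tau_1,\dots$. A position $p\in[q,C]$ is \emph{wasted} if none of $p-q,\dots,p-1$ is visited. For $i\le\nu$, the intervals $(\tau_{i-1},\tau_{i-1}+U_i]$ are disjoint, lie in $(0,C]$, and contain no wasted position. So it suffices to find $cD$ wasted positions.

Select at least $(D-q-1)/(2q+1)$ defects in $[q,C-q-1]$, at mutual distances at least $2q+1$. For a selected $j$, condition on the word up to its first visit to a position $\tau\ge j-q$. If $\tau>j$, then $j+1$ is wasted. Otherwise, with probability at least $q^{-q-1}$, the word continues with $S_{\tau+1}\cdots S_j$ and then with a symbol missing from $S_{j+1},\dots,S_{j+q}$. In that case $j+q+1$ is wasted.

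Whether one of these two positions is wasted is known by the first visit to a position at least $j+q+1$. It is therefore known when the next selected defect is examined. So the number of wasted positions dominates a binomial variable, with one trial per selected defect and success probability $q^{-q-1}$. Hoeffding's inequality proves the lemma for large $D$. For bounded $D$ it is trivial once $c$ is small enough.
\end{proof}

A defect thus costs a constant number of cycles, but there are about $C$ places to put it. To overcome this we use Gallager's form of the union bound \cite{Gal}.

\begin{lemma}\label{lem:gal}
Let $W_1,\dots,W_k$ be disjoint finite sets of words, with weights $\lambda_1,\dots,\lambda_k$. Let $\mathcal F$ be a family of subsets of their union, such that $Z(F\cap W_i)\le p_i\lambda_i$ for all $F\in\mathcal F$ and all $i$. For $0<\gamma\le1$, the pools contained in some $F\in\mathcal F$ have weight at most $|\mathcal F|^\gamma\exp(\sum_i\lambda_ip_i^\gamma)$.
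\end{lemma}
\begin{proof}
Those with $m_i$ words in each $W_i$ have weight at most
\[
\min\Big\{1,|\mathcal F|\prod_ip_i^{m_i}\Big\}\prod_i\frac{\lambda_i^{m_i}}{m_i!}.
\]
Use $\min\{1,a\}\le a^\gamma$ and sum over $m_1,\dots,m_k$.
\end{proof}

\begin{theorem}\label{th:lower}
For fixed $q,\alpha,\beta$, every code has overhead at least $\kappa\sqrt n-O(n^{1/4}\sqrt{\log n})$. If $q=2$, every code has overhead at least $\kappa\sqrt n-O(\log n)$.
\end{theorem}
\begin{proof}
We verify the assumption of Claim~\ref{cl:conv}. Let $C=O(\sqrt n)$ and $|s|C=O(1)$, and write $I=I(s,\ell)$. Let $e^{J_D}$ be the weight of the pools contained in $\Sub(S)$ for some $S\in\mathcal S_D$. There are at most $C+1$ values of $D$, so it suffices to bound each $J_D$. We use $\gamma=\epsilon/\ln n$ for a small constant $\epsilon$. By \eqref{eq:SD}, $\gamma\ln|\mathcal S_D|=O(\epsilon D)$ for $D\ge1$.

If $D<\ln^3n$, the ordinary union bound gives $J_D\le I+O(\log^4n)$. Otherwise apply Lemma~\ref{lem:gal} with $W_L=\Sigma_q^L$ for $1\le L\le C$. Put $\ell'=(C-cD)/\mu$. We take $p_L=1$ for $L\le\ell'$. By Lemma~\ref{lem:def} and \eqref{eq:hoef}, we may take
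\[
p_L=e^{-(L-\ell')^2/(2C)}+2e^{-cD}\qquad\text{for }L>\ell'.
\]
Since $\sum_{1\le L\le\ell'}e^{sL}=I-\Omega(D)$, we obtain
\[
J_D\le O(\epsilon D)+I-\Omega(D)+O(\sqrt{C/\gamma})+O(Ce^{-c\gamma D}).
\]
For small $\epsilon$ this is at most $I+O(n^{1/4}\sqrt{\log n})$, which proves the first statement.

Now let $q=2$ and $S\in\mathcal S_D$, and let $X_i$ be the ranks of the random word with respect to $A_2$. Consider a step $i\ge2$ with $\tau_{i-1}<C$. We have $X_i=U_i$ unless $\tau_{i-1}-1$ is a defect. If it is, then $X_i-U_i$ is a uniform sign, independent of the past. There are at most $D$ such steps, and $|X_1-U_1|\le1$. Hence
\[
\Sub(S)\subseteq W\triangleq\Sub(A_2[C+D+1]).
\]
For any constant $K$ and $D\le K\ln n$, this gives $J_D\le Z(W)=I+O(\log n)$.

Suppose $D>K\ln n$. By the maximal form of Hoeffding's inequality, some partial sum of the signs exceeds $cD/2$ with probability at most $e^{-c^2D/8}$. Together with Lemma~\ref{lem:def}, this shows that $X_1+\dots+X_\nu\le C'\triangleq\lfloor C-cD/2\rfloor+1$, except with probability $3e^{-c^2D/8}$. Let $W_1=\Sub(A_2[C'])$ and $W_2=W\setminus W_1$. By Lemma~\ref{lem:Z}, their weights are $I-\Omega(D)$ and $\Theta(D)$. Moreover $Z(\Sub(S)\cap W_2)=O(Ce^{-c^2D/8})$. For large $K$, Lemma~\ref{lem:gal} thus applies with $p_1=1$ and $p_2=e^{-c^2D/16}$, and
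\[
J_D\le O(\epsilon D)+I-\Omega(D)+O(De^{-c^2\epsilon K/16}).
\]
This is at most $I$ if we first choose $\epsilon$ small and then $K$ large.
\end{proof}

\subsection{Construction for $q\ge3$}
With at least three symbols, the alphabet can be traversed in two directions. We reverse the direction on a sparse set of long blocks. Each reversal wastes a bounded number of cycles, while the choice of blocks carries information that the reader can recover from the pool.

Take $s$ and $C$ from \eqref{eq:par}. Let $\eta\in(0,1)$ be a small constant and $\Lambda$ a large constant, to be chosen in this order. The positive constants $c_1,c_2$ below depend on neither of them. Put
\[
b=\lceil\Lambda\sqrt C\rceil,\quad m=\lfloor C/(2b)\rfloor,\quad k=2\lfloor\eta m/2\rfloor.
\]
A greedy choice gives a family $\mathcal T$ of $k$-subsets of $\{1,\dots,m\}$, any two sharing fewer than $k/2$ elements, with
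\begin{equation}\label{eq:gv}
2^m\ge|\mathcal T|\ge\frac{\binom mk}{\binom k{k/2}\binom m{k/2}}\ge(8e\eta)^{-k/2}.
\end{equation}
Identify $\Sigma_q$ with $\mathbb Z_q$. For $T\in\mathcal T$, let the \emph{direction} $d_j$ be $-1$ if $j$ lies in a block $[(t-1)b,tb)$ with $t\in T$, and $+1$ for all other $j\ge0$. Set $S_0=0$ and $S_{j+1}=S_j+d_j$. We define the positions $\tau_i$ in this infinite sequence, and let $W_T=\Sub(S_1\cdots S_C)$.

For a uniformly random word, with $w_0=0$, let $X_i^\pm\in\{1,\dots,q\}$ be the residue of $\pm(w_i-w_{i-1})$. Let $V_i$ be $X_i^+$ or $X_i^-$ according to the direction at $\tau_{i-1}$. This direction depends only on the past, so the $V_i$ are independent and uniform. The gap $\tau_i-\tau_{i-1}$ is at most $2q$, and it equals $V_i$ unless the direction changes within $q$ positions after $\tau_{i-1}$. There are at most $2k$ changes, so for all $i$,
\begin{equation}\label{eq:g}
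|\tau_i-(V_1+\dots+V_i)|\le g\triangleq4q^2k\le2q^2\sqrt C/\Lambda.
\end{equation}
The number of words of length $L$ in $W_T$ is therefore between $M_q(C-g,L)$ and $M_q(C,L)$. By Lemma~\ref{lem:Z},
\begin{equation}\label{eq:ZT}
Z(W_T)\ge I(s,\ell)-c_1k,
\end{equation}
and $W_T$ satisfies the assumptions of Lemma~\ref{lem:count} for $B=n+O(\sqrt n)$.

\begin{claim}\label{cl:sep}
If $q\ge3$ and $\Lambda$ is large enough in terms of $\eta$, then for large $N$ all distinct $T,T'\in\mathcal T$ satisfy $Z(W_T\setminus W_{T'})\ge c_2\eta^{3/2}\sqrt C$.
\end{claim}
\begin{proof}
Implied constants in this proof do not depend on $\eta$ or $\Lambda$. Embed the same random word in both sequences, and mark the variables of $T'$ by primes. Let $L_0=\lfloor3C/(4\mu)\rfloor$ and
\[
\Delta=\sum_{i=1}^{L_0}(V_i'-V_i)=\sum_{i=1}^{L_0}\xi_i(X_i^+-X_i^-).
\]
Here $\xi_i\in\{0,\pm1\}$ depends only on the past, and is nonzero exactly when the two current directions differ. The variable $X_i^+-X_i^-$ is independent of the past and has mean zero. Since $q\ge3$, its variance $\sigma^2$ is positive. Thus $\E\Delta=0$ and $\E\Delta^2=\sigma^2\,\E\sum_i\xi_i^2$.

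For large $\Lambda$, \eqref{eq:g} and Kolmogorov's inequality show that with probability at least $\frac12$, both $\tau_i$ and $\tau_i'$ are within $b/4$ of $\mu i$ for all $i\le L_0$. In that event, $\xi_i\ne0$ whenever $\mu(i-1)$ is in the open middle half of a block reversed by exactly one of $T,T'$. There are at least $k$ such blocks, all before position $C/2$. Hence $\E\Delta^2=\Omega(kb)=\Omega(\eta C)$. Azuma's inequality gives $\E\Delta^4=O(C^2)$, so by H\"older's inequality,
\[
\E\max\{\Delta,0\}=\frac{\E|\Delta|}2\ge\frac{(\E\Delta^2)^{3/2}}{2(\E\Delta^4)^{1/2}}=\Omega(\eta^{3/2}\sqrt C).
\]

Except with probability $e^{-\Omega(C)}$, both $\tau_{L_0}$ and $\tau'_{L_0}$ lie in $[C/2,C]$. From there on the two embeddings have identical gaps, each at most $q$, and $\tau'_L-\tau_L$ keeps a constant value that is at least $\Delta-2g$. So at least $(\Delta-2g)/q-1$ values of $L$ satisfy $\tau_L\le C<\tau_L'$. Since $|\Delta|=O(C)$, it follows that
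\begin{align*}
Z(W_T\setminus W_{T'})&=\sum_{L=1}^Ce^{sL}\Pr[\tau_L\le C<\tau'_L]\\
&\ge\Omega(\eta^{3/2}\sqrt C)-O(g+1).
\end{align*}
By \eqref{eq:g}, the first term dominates when $\Lambda$ is large.
\end{proof}

\begin{theorem}\label{th:upper}
For fixed $q\ge3$, $\alpha$ and $\beta$, there are codes with overhead at most $\kappa\sqrt n-\Omega(n^{1/4})$.
\end{theorem}
\begin{proof}
Choose $\eta$ so that \eqref{eq:gv} gives $\ln|\mathcal T|\ge(c_1+1)k$. Then choose $\Lambda$ so that Claim~\ref{cl:sep} holds and $m\ln2\le\frac12c_2\eta^{3/2}\sqrt C$. Consider pools with $B=n+O(\sqrt n)$ symbols. By Lemma~\ref{lem:count}, at least $z^{-B}e^{Z(W_T)-O(\log n)}$ of them lie in $W_T$. By \eqref{eq:basic} and Claim~\ref{cl:sep}, at most
\[
2^mz^{-B}\exp\big(Z(W_T)-c_2\eta^{3/2}\sqrt C\big)
\]
of these lie in any other $W_{T'}$, and this is a vanishing fraction. Summing over $T$ and using \eqref{eq:ZT}, we find at least $z^{-B}e^{I(s,\ell)+k-O(\log n)}$ distinct pools, each synthesizable in $C$ cycles. This improves \eqref{eq:ach} by $k=\Theta(n^{1/4})$. Now choose $B$ as in the proof of Theorem~\ref{th:sqrt}.
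\end{proof}

\subsection{Summary and Comparison}
Theorems~\ref{th:eq}--\ref{th:upper} give the following answer to Problem 2, for fixed $q,\alpha,\beta$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Codes & Least overhead\\
\hline
equal-length & $(1+o(1))\sqrt{2\theta n\ln n}$\\
oblivious & $\kappa\sqrt n+O(\log n)$\\
all, $q=2$ & $\kappa\sqrt n+O(\log n)$\\
all, $q\ge3$ & $\kappa\sqrt n-n^{1/4+o(1)}$\\
\hline
\end{tabular}
\end{center}
For DNA we have $q=4$ and $\theta\approx3.47\,\alpha/\beta$, and for large $N$ the three classes of codes have different optimal costs.

\section{Discussion}\label{sec:disc}
We have determined how far the cost studied in \cite{ZYY} can be reduced once the oligos have to be indexed. Theorem~\ref{th:given} is the relevant statement for machines that can only make short oligos. It is uniform in $q$, so it also applies when the price of a symbol is a function $\beta(q)$, as proposed in \cite{ZYY}. Among the alphabets that satisfy its assumption, one should then minimize $\beta(q)/\log_2\varphi_q(N^{-1/C})$.

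The results have several limitations. The codes of Sections~\ref{sec:opt} and~\ref{sec:adapt} use oligos whose lengths reach order $\sqrt n$ or more. Those of Theorems~\ref{th:sqrt} and~\ref{th:upper} store information in the lengths, and we have not analyzed them under insertions and deletions. The code of Theorem~\ref{th:upper} is obtained by counting, and we give no efficient encoder for it. Finally, for $q\ge3$ our two bounds on the saving from data-dependent supersequences differ by a factor of order $\sqrt{\log n}$. Closing this gap remains open.

\begin{thebibliography}{99}
\bibitem{Ant} P.~L. Antkowiak et al. Low cost DNA data storage using photolithographic synthesis and advanced information reconstruction and error correction. \emph{Nature Communications}, 11, 2020.
\bibitem{Cov} T.~M. Cover. Enumerative source encoding. \emph{IEEE Trans. Inf. Theory}, 19(1):73--77, 1973.
\bibitem{ESH} A.~El-Shaikh, B.~Seeger, and T.~Heinis. An economic analysis of DNA-based data storage systems. arXiv:2608.26342, 2026.
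\bibitem{Gal} R.~G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inf. Theory}, 11(1):3--18, 1965.
\bibitem{Ger} S.~Gerhold. Counting finite languages by total word length. arXiv:1001.4392, 2010.
\bibitem{HSRT} R.~Heckel, I.~Shomorony, K.~Ramchandran, and D.~N.~C. Tse. Fundamental limits of DNA storage systems. arXiv:1705.04732, 2017.
\bibitem{HR} D.~S. Hirschberg and M.~R\'egnier. Tight bounds on the number of string subsequences. \emph{Journal of Discrete Algorithms}, 2000.
\bibitem{L20} A.~Lenz, Y.~Liu, C.~Rashtchian, P.~H. Siegel, A.~Wachter-Zeh, and E.~Yaakobi. Coding for efficient DNA synthesis. In \emph{IEEE ISIT}, pages 2885--2890, 2020.
\bibitem{L21} A.~Lenz, S.~Melczer, C.~Rashtchian, and P.~H. Siegel. Multivariate analytic combinatorics for cost constrained channels and subsequence enumeration. arXiv:2111.06105, 2021.
\bibitem{MRRY} K.~Makarychev, M.~Z. R\'acz, C.~Rashtchian, and S.~Yekhanin. Batch optimization for DNA synthesis. \emph{IEEE Trans. Inf. Theory}, 68(11), 2022.
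\bibitem{MGY} B.~Moav, R.~Gabrys, and E.~Yaakobi. Complex DNA synthesis sequences. arXiv:2510.21253, 2025.
\bibitem{SH} I.~Shomorony and R.~Heckel. Information-theoretic foundations of DNA data storage. arXiv:2211.05552, 2022.
\bibitem{WC} H.-P. Wang and C.-W. Chin. On counting subsequences and higher-order Fibonacci numbers. arXiv preprint, 2024.
\bibitem{ZYY} A.~Zrihan, E.~Yaakobi, and Z.~Yakhini. Studying the cycle complexity of DNA synthesis. arXiv:2412.05865, 2024.
\end{thebibliography}
\end{document}
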